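# Minimum Rule Sets with One or Two Strengths

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A voting rule set attaches a strength to each of its rules. This paper asks how many rules these strengths save. For almost every classification of the $2^m$ binary input vectors, they are shown to save only a constant factor: $O(2^m/m)$ distinct rules of equal strength suffice, while arbitrary real strengths still require more than $2^m/m$. In the worst case equal strengths require $2^m$ rules, but a second strength brings every classification down to $O(2^m/m)$.

Key Words: Rule Induction, Voting, Threshold Circuits, Discrepancy.

## 1 Introduction

This paper concerns the effect of rule strengths on the size of a minimum rule set. In the model of (Andersen '95), every rule carries a strength, and an example receives the class whose matched rules have the greatest total strength. The NP-completeness proof given there uses only two strengths, and the size measure does not charge for them. This suggests a question: how many different strengths does a rule set need in order to be as small as counting allows?

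Several related models have been studied. Rule sets with votes in $\{-1,0,1\}$ are known as a class of decision committees, and are NP-hard to minimize (Nock '02). Large weights are known to be essential for particular functions in other depth-two circuits (Goldmann '92). By results of Korshunov and Kuznetsov, the shortest DNF of almost every function has $\Theta(2^m/(\log m\log\log m))$ terms (see Pippenger '03). Using one DNF for each class gives the best earlier bound we know for equal strengths. If a constant fraction of errors is allowed, $O(2^m/\log m)$ DNF terms suffice for every function (Blais '15).

This paper proves that one strength suffices for $O(2^m/m)$ rules on almost every function, and that two strengths suffice on every function, with no errors. Both bounds are optimal up to a constant factor, even against unrestricted strengths.

The proof borrows several ideas. Setting many points of one Hamming layer with a single conjunction comes from work on exclusive-or sums (Kirichenko '05). The final recursion is of the kind used for covering codes (Cooper '02). Truncating the Fourier expansion of a random function follows (O'Donnell '08). We also use Kashin's embedding (Kashin '77), Spencer's discrepancy theorem (Spencer '85), and optimal Turán systems (Pikhurko '25). The new step is a way of imitating large strengths cheaply with equal ones.

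Section 2 gives definitions. Section 3 proves the lower bounds, then the upper bounds, and discusses extensions. Section 4 concludes.

## 2 Terms and Definitions

As in the reduction of (Andersen '95), attributes are binary, there are two classes, and examples are fully specified.

**Definition 2.1** A *table* is a function $f:\{0,1\}^m\to\{-1,1\}$. A statement holds for *almost every* table if its probability for a uniformly random table tends to 1 as $m$ grows.

**Definition 2.2** A *pattern* is a vector in $\{0,1,*\}^m$, where $*$ matches either value. We identify it with the subcube $Q$ of points which it matches, and write $1_Q$ for its indicator function.

**Definition 2.3** A *rule* $(Q,o,p)$ consists of a pattern $Q$, a class $o\in\{-1,1\}$, and a real strength $p>0$. A *unit rule* has strength 1. A *rule set* may not use a pattern twice, so strength cannot be gained by repetition.

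**Definition 2.4** The *vote* of a collection of rules is $V=\sum o\,p\,1_Q$. It is *correct* at $x$ if $f(x)V(x)>0$. Ties and unmatched points thus count as errors.

**Definition 2.5** $L_1(f)$, $L_2(f)$ and $L_\infty(f)$ are the sizes of the smallest rule sets which are correct everywhere and use, respectively, one strength, at most two strengths, and any number of strengths.

Binary vectors are identified with sets of attributes. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3 On the Size of Voting Rule Sets

### 3.1 The Limits of the Hypothesis Space

We first record what small rule sets cannot do. Both arguments are standard.

**Lemma 1** *Almost every table has $L_\infty(f)>2^m/m$. With integer strengths at most $W$, parity requires at least $2^m/W$ rules.*

Proof. Let $s=\lfloor 2^m/m\rfloor$ and fix $s$ patterns. The points of the domain define at most $2^m$ hyperplanes in the space $\mathbb R^s$ of signed strengths. These form at most $(e2^m/s)^s$ regions, and each region gives at most one table. Hence at most

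$$\binom{3^m}{s}(e2^m/s)^s\le 2^{(\log_2(3/2)+o(1))2^m}$$

tables have $L_\infty\le s$. This is a vanishing fraction of all tables.

If $f$ is parity and an integer vote $V$ is correct everywhere, then $\sum_x f(x)V(x)\ge 2^m$. A rule containing a $*$ contributes 0 to this sum, and any other rule contributes at most $W$. ∎

### 3.2 Rule Sets with Few Strengths

Two rules can set the signs of many points in one Hamming layer, but they disturb the layers below. With many strengths, each layer could simply overrule the layers above it. We replace this hierarchy in three steps.

First, we work inside a Hamming ball, where the fraction of points lying $u$ layers below the surface decreases exponentially in $u$. Second, we imitate a strength of $m^{\Theta(u)}$ by treating many points together through a sign matrix. This multiplies the number of rules per point by only $2^{O(u)}$. Third, we repair the few remaining points, either with the second strength or, for a random table, with more unit rules.

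#### 3.2.1 Stars and Rounding

We use two published results.

**Covering** (Pikhurko '25, Theorem 1.1, after taking complements). For $0\le r\le\ell-2$, there is a family of at most $\frac{7}{r+1}\binom{\ell}{r}$ subsets of size $r+1$ of an $\ell$-set such that every subset of size $r$ lies in one of them.

**Rounding** (Spencer '85; Lovász '86). There is a constant $\beta$ with the following property. If $M$ is a $\pm1$ matrix with $K$ rows and any number of columns, and $z'$ is a real vector, then some integer vector $z$ has $\|z-z'\|_\infty\le1$ and $\|M(z-z')\|_\infty\le\beta\sqrt K$.

For each layer of $r$-sets, fix a covering family and assign every $r$-set to one member containing it. A nonempty class $S$ of this assignment is a *star*, and its $(r+1)$-set $a$ is its *apex*. The stars partition the layer, have distinct apexes, and have at most $r+1$ members each.

Given a nonzero function $\xi:S\to\{-1,0,1\}$, define

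$$T^\pm=\{i: a\setminus\{i\}\in S,\ \xi(a\setminus\{i\})=\pm1\},\qquad Q^\pm=\{a\setminus I: I\subseteq T^\pm\},$$

$$\Gamma(S,\xi)=1_{Q^+}-1_{Q^-}.$$

This is the vote of two unit rules with different patterns. It equals $\xi$ on $S$ and has absolute value at most 1. It vanishes at every set which is not contained in a member of $S$, including the apex.

#### 3.2.2 Proof of the Upper Bounds

The next lemma says that bounded integer coefficients can overcome a disturbance of typical size $\sqrt K$ at $K$ points at once.

**Lemma 2** *There are integer constants $\lambda,A\ge2$ such that for every $k$ there is a $\pm1$ matrix $H$ with $k$ rows having the following properties. For every $j\ge1$, with $M=H^{\otimes j}$ and $K=k^j$:*

1. *$M$ has at most $(Ak)^j/\lambda$ columns, and $\|Mz\|_2\le(Ak)^j$ whenever $\|z\|_\infty\le\lambda$.*
2. *For all $\sigma\in\{-1,1\}^K$ and $g\in\mathbb R^K$ with $\|g\|_2\le K$, some integer vector $z$ with $\|z\|_\infty\le\lambda$ satisfies $\sigma_i(g+Mz)_i>0$ for every $i$.*

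Proof. Take a random sign matrix $H$ with $s=1600k$ columns. We use standard estimates (Vershynin '18). For a unit vector $\psi$, Khintchine's inequality gives $\mathbb E\|H^T\psi\|_1\ge800k$. By symmetrization and contraction, the largest deviation of $\|H^T\psi\|_1$ from its mean, over unit vectors $\psi$, has expectation at most $4\sqrt{sk}=160k$. The expected operator norm of $H$ is $O(\sqrt k)$. By Markov's inequality we can therefore fix $H$ with

$$\|H\|=O(\sqrt k),\qquad \|H^T\psi\|_1\ge k\|\psi\|_2\quad\text{for all }\psi.$$

We show by induction on $j$ that $\|M^T\psi\|_1\ge K\|\psi\|_2$. Arrange $\psi$ as a $k\times k^{j-1}$ matrix $\Psi$ and put $P=H^T\Psi$. The induction hypothesis and the triangle inequality give

$$\|M^T\psi\|_1\ge k^{j-1}\sum_h\|P_{h,\cdot}\|_2\ge k^{j-1}\Big(\sum_i\|P_{\cdot,i}\|_1^2\Big)^{1/2}\ge k^j\|\psi\|_2.$$

By duality, the image under $M$ of the cube $\|z\|_\infty\le1$ contains the Euclidean ball of radius $K$.

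The vector $(\beta+1)\sqrt K\,\sigma-g$ has norm at most $(\beta+2)K$. It therefore equals $Mz'$ for some $z'$ with $\|z'\|_\infty\le\beta+2$. Rounding $z'$ proves property 2 with $\lambda=\lceil\beta\rceil+3$. Property 1 holds for a large enough $A$, since $M$ has $s^j$ columns and $\|Mz\|_2\le\lambda\|H\|^js^{j/2}$. ∎

**The region.** Fix the constants

$$\gamma=(28A)^{100\cdot4^{100}},\qquad \epsilon=A^{-1100}/(2\gamma).$$

Let $n$ be sufficiently large, and put

$$k_0=\lfloor\epsilon n\rfloor,\quad k=\lceil n^{1/10}\rceil,\quad t=\lceil\ln^2n\rceil,\quad U=\lfloor\tfrac1{100}\log_An\rfloor.$$

The region $B$ is a product over the following blocks of attributes.

a) One *main block* of $n$ attributes. Its allowed values are the sets $y$ with $|y|<k_0$, and the *depth* of $y$ is $k_0-1-|y|$.

b) $t$ *amplifier blocks* of $k^3$ attributes each. The allowed values are the sets $y$ with $|y|<k$, and the depth is $k-1-|y|$.

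c) $k$ *tag blocks*, each of length $2^r-1\in[k^2,2k^2]$ for a suitable $r$. All values are allowed. Words of the Hamming code have depth 1. Every other word has depth 0 and is adjacent to exactly one codeword. These blocks serve only to keep patterns distinct.

The blocks in b) and c) are called *small*. Together they have at most $\sqrt n$ attributes. A point of $B$ has *type* $(u,w)$ if its main depth is $u$ and its small depths sum to $w$.

Comparing consecutive binomial coefficients shows that at most a fraction $(2\epsilon)^u$ of $B$ has main depth $u$. In each of the at most $2k$ small blocks, at most a fraction $(2/k^2)^i$ of the allowed values has depth $i$. Hence at most a fraction $(2\epsilon)^u(4/k)^w$ of $B$ has type $(u,w)$.

A point is *inner* if $u<U$ and $w\le100$, and *outer* otherwise. The preceding estimates give

$$\sum_{x\text{ outer}}\gamma^{u(x)+1}\le\gamma|B|\Big(\sum_{u\ge U}A^{-1100u}+2\sum_{w>100}(4/k)^w\Big)=O(|B|n^{-10}).\tag{1}$$

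**Cells and bundles.** For an inner type $(u,w)$ put

$$j=100\cdot4^w(u+1).$$

Then $j=O(\log n)$, so $j\le t$. The points of this type are partitioned into *cells*

$$X=S_0\times S_1\times\dots\times S_j\times\{x'\}\times\{x''\}.$$

Here $S_0$ is a star of the main block, $S_i$ is a star of the $i$th amplifier block, $x'$ sets the remaining amplifier blocks, and $x''$ sets the tag blocks.

Fixing a member of $S_0$ gives a *slice* of $X$. Number the members of each amplifier star by distinct rows of $H$. The points of a slice then correspond to distinct rows of $H^{\otimes j}$.

A *tag* for $X$ is a subcube $E$ formed from $x''$ as follows. Choose a nonempty collection of tag blocks of depth 0, and in each put a $*$ at the attribute whose flip gives a codeword. There are at least $2^{k-100}-1$ tags. A tag determines $x''$, which is its unique point of least depth.

A *bundle* of $X$ is a product

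$$\Gamma(S_0,\xi)\otimes\Gamma(S_1,h_1)\otimes\dots\otimes\Gamma(S_j,h_j)\otimes1_{\{x'\}}\otimes1_E,$$

where $\xi\ne0$ and each $h_i$ is a column of $H$ restricted to $S_i$. When expanded, it is the vote of $2^{j+1}$ unit rules with distinct patterns, each containing a $*$.

Say that $X$ *reaches* $x$ if one of its bundles is nonzero at $x$. Inspecting each factor gives the following property.

> **(R)** If a cell $X$ of type $(u',w')$ reaches $x$, then $x\in B$, and its type $(u,w)$ has $u\ge u'$ and $w\ge w'$. Some point of $X$ differs from $x$ in exactly $u-u'$ main attributes and $w-w'$ small attributes.

**Lemma 3** *For every table on $B$, bundles can be created one after another so that the following hold, whichever tag is given to each bundle at its creation.*

1. *Their total vote $V$ vanishes outside $B$ and is correct at every inner point.*
2. *A cell has at most $(Ak)^j$ bundles, and there are $O(|B|/n)$ rules in all.*
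3. *At a point of main depth $u$, we have $|V|\le n^{-1}2^{3\sqrt{(u+1)n}}$.*

Proof. Treat the cells in order of increasing $u+w$. By (R), the vote on a cell never changes after that cell is treated.

Let $X$ have type $(u,w)$, let $G$ be its slice at $y\in S_0$, and put $K=k^j$. Let $g$ be the vote of the earlier cells on $G$. We claim that $\|g\|_2\le K$. Write $(u',w')$ and $j'$ for the parameters of an earlier cell which reaches $G$.

We first consider cells with $w'=w$. For these, $u'<u$ and $j-j'=100\cdot4^w(u-u')$. By (R), such a cell reaches only points of $G$ whose small attributes agree with those of one of its own points. On these points its vote is a subvector of $H^{\otimes j'}\zeta$. The construction below uses at most $\lambda$ bundles per column, so $\|\zeta\|_\infty\le\lambda$. By Lemma 2, this vote has norm at most $(Ak)^{j'}$.

For fixed $u'$, at most $n^{u-u'}$ main stars have a member containing $y$. For each such star, at most $k^{j-j'}$ cells reach $G$, since they must use the stars $S_1,\dots,S_{j'}$ and are determined by members of $S_{j'+1},\dots,S_j$. They reach disjoint parts of $G$. The cells of type $(u',w)$ thus contribute norm at most

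$$n^{u-u'}k^{(j-j')/2}(Ak)^{j'}=K\,n^{u-u'}k^{-(j-j')/2}A^{j'}.$$

Since $u'+1\le U$ and $A^U\le k^{1/10}$, we have $A^{j'}\le k^{(j-j')/10}$. The displayed quantity is therefore at most $Kn^{-3(u-u')}$, and its sum over $u'<u$ is at most $K/2$.

We next consider cells with $w'<w$. For these, $j'\le j/4$, so each contributes at most $(Ak)^{j/4}\le k^{0.3j}$ at any point. Cells are disjoint, so by (R) at most $(n+1)^{u+w}$ of them reach a given point. This number is at most $k^{0.11j}$, because $u+w\le j/100$. Their total contribution has norm at most $\sqrt K\cdot K^{0.41}\le K/2$. The claim follows.

Apply Lemma 2 to each slice, taking $\sigma$ from the table and padding $g$ with zeros on unused rows. This gives an integer vector $z^y$ for each $y\in S_0$. For each column $h=(h_1,\dots,h_j)$, write the function $y\mapsto z^y_h$ as a sum of at most $\lambda$ nonzero functions $\xi:S_0\to\{-1,0,1\}$, and create the corresponding bundles. On the slice at $y$ they add $H^{\otimes j}z^y$ to the vote, which makes it correct. Together with (R), this proves property 1.

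We have created at most $(Ak)^j$ bundles for the cell. By the covering bound, the number of cells of an inner type is at most $(14/k_0)(14/k)^j$ times the number of points of that type. The number of rules per point is thus at most $28(28A)^j/k_0\le28\gamma^{u+1}/k_0$. The total is at most

$$\frac{28\gamma}{k_0}|B|\sum_{u\ge0}(2\epsilon\gamma)^u=O(|B|/n),$$

which proves property 2.

Lastly, by (R) a point of main depth $u$ is reached by at most

$$2^{\sqrt n}\sum_{i\le u}\binom ni\le2^{\sqrt n+2\sqrt{un}}$$

cells. Each contributes at most $(Ak)^t\le n^{-1}2^{\sqrt n}$. Since $2+2\sqrt u\le3\sqrt{u+1}$, property 3 follows. ∎

The outer points may now carry large incorrect votes. For a random table, the next lemma allows unit rules to overrule them.

**Lemma 4** *Let $\ell$ be sufficiently large, and let $d$ be an integer with $\sqrt\ell\le d\le\ell/10$. With probability at least $1-e^{-\ell^2/10}$, a random table $f$ on $\{0,1\}^\ell$ has a rule set of at most $\ell^8e^{12d^2/\ell}2^\ell$ unit rules, each with exactly $d$ entries $*$, such that $fV\ge2^{d/2}$ everywhere.*

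Proof. Put $\tau=\sqrt{\ell\ln\ell}$. Write $f=\sum_I\hat f(I)\chi_I$ in the Fourier basis, and let $\tilde f$ be the part with $|I|\le\ell/2+\tau$. For such an $I$, a random $d$-set avoids $I$ with probability

$$\mu_I=\binom{\ell-|I|}{d}\Big/\binom\ell d\ \ge\ \mu:=\Big(\frac12-\frac{\tau+d}{\ell}\Big)^d.$$

Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, we obtain

$$1\le(2^d\mu)^{-2}\le e^{8d(\tau+d)/\ell}\le\ell^4e^{12d^2/\ell}.\tag{2}$$

For a $d$-dimensional subcube $Q$, define $c_Q=\sum\hat f(I)\chi_I(Q)/\mu_I$. The sum is over those $I$ with $|I|\le\ell/2+\tau$ which avoid the free attributes of $Q$, so that $\chi_I$ is constant on $Q$. The average of $c_Q$ over the $\binom\ell d$ subcubes through $x$ is then exactly $\tilde f(x)$.

Both $f(x)-\tilde f(x)$ and $c_Q$ are linear forms in the independent values of $f$. By Parseval's identity, their squared coefficients sum to at most $e^{-2\tau^2/\ell}=\ell^{-2}$ and $2^{-d}\mu^{-2}$, respectively. Put $\Lambda=\ell2^{-d/2}/\mu$, and note that $\Lambda\ge2^{d/2}$. Hoeffding's inequality shows that

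$$|f(x)-\tilde f(x)|\le1/2\ \text{ for all }x,\qquad |c_Q|\le\Lambda\ \text{ for all }Q,$$

except with probability at most $2^{\ell+1}e^{-\ell^2/8}+2\cdot3^\ell e^{-\ell^2/2}\le e^{-\ell^2/10}$. Fix a table satisfying these bounds.

Put $\rho=40\ell\Lambda$. Select each $Q$ independently with probability $\rho|c_Q|/\binom\ell d$, and give it the class $\operatorname{sign}(c_Q)$. These are valid probabilities, since by (2)

$$\rho\Lambda\le40\ell^72^de^{12d^2/\ell}\le40\ell^7\,7^d\le10^d\le\binom\ell d.$$

At each point, $fV$ has mean at least $\rho/2$ and variance at most $\rho\Lambda$. By Bernstein's inequality, it falls below $\rho/4$ with probability at most $e^{-\rho/(35\Lambda)}\le e^{-\ell}$. The expected number of rules is at most $2^{\ell-d}\rho\Lambda\le40\ell^7e^{12d^2/\ell}2^\ell$. Since $\rho/4\ge2^{d/2}$, a union bound and Markov's inequality give the required rule set. ∎

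We now cover most of a cube with copies of $B$. Overlaps cause no errors, because a sum of correct votes is correct.

**Lemma 5** *For every sufficiently large $N$ there is a set $Y\subseteq\{0,1\}^N$ with $|Y|\ge\frac{15}{16}2^N$ which has the following properties.*

1. *For every table and every $W\ge2^N$, some rule set of size $O(2^N/N)$ has a vote which is correct on $Y$ and zero elsewhere. Each rule is either a unit rule containing a $*$, or a single point of $Y$ with strength $W$.*
2. *For a random table, with probability at least $1-e^{-N^2/100}$, rules of the first kind suffice.*

Proof. Take $n=\lfloor N/3\rfloor$. The region $B$ uses $N'\le2n$ attributes. The other $\ell=N-N'\ge N/3$ attributes form the *reserve block*.

Choose $\lceil4\cdot2^{N'}/|B|\rceil$ independent random translates of $B$, translating only the main and amplifier blocks. A point is uncovered with probability at most $e^{-4}$, and is covered at least $n$ times with probability at most $5^n/n!$. We can therefore fix translates which cover at least $15/16$ of $\{0,1\}^{N'}$ and cover no point $n$ times. Their sizes sum to at most $5\cdot2^{N'}$. Let $Y$ be the product of their union with $\{0,1\}^\ell$.

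For each setting of the reserve block, apply Lemma 3 in every translate. This uses $O(2^N/N)$ rules.

We first choose the tags so that no pattern repeats. Define the *stem* of a rule by replacing its tag $E$ with the point $x''$. Two rules with the same pattern have the same stem and the same tag.

Fix a stem. Within one translate, after the translation is undone, the largest point of the stem displays the apexes of $S_0,\dots,S_j$ along with $x'$ and $x''$. The stem and $j$ thus determine the cell, so at most $t(Ak)^t$ bundles of that translate have this stem. Also, every point of a stem lies within distance $t+1$ of any translate which uses it, so at most $n(2n+1)^{t+1}$ translates use it.

A bundle has at most $2^{t+1}$ stems. It therefore shares a stem with at most $2^{O(\log^3n)}$ other bundles, which is fewer than the $2^{k-100}-1$ tags available. As each bundle is created, give it a tag different from those of the earlier bundles with which it shares a stem. All patterns are then distinct.

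It remains to repair the outer points. Let $Z\subseteq\{0,1\}^{N'}$ consist of the points which are outer in some translate. For $x\in Z$, let $u(x)$ be its greatest main depth in such a translate. Neither $Z$ nor $u(x)$ depends on the table. By (1),

$$\sum_{x\in Z}\gamma^{u(x)+1}=O(2^{N'}n^{-10}).\tag{3}$$

The vote so far is zero outside $Y$ and correct on $Y\setminus(Z\times\{0,1\}^\ell)$. On $\{x\}\times\{0,1\}^\ell$ with $x\in Z$, Lemma 3 and the overlap bound give

$$fV\ge-2^{3\sqrt{(u(x)+1)n}}>-2^N,\tag{4}$$

where the last step uses $u(x)+1\le\epsilon n$.

For property 1, add a rule of strength $W$ and the correct class at each point of $Z\times\{0,1\}^\ell$. By (3) there are $O(2^Nn^{-10})$ of them, and by (4) they make the vote correct.

For property 2, apply Lemma 4 instead to each cube $\{x\}\times\{0,1\}^\ell$ with $x\in Z$, using

$$d=\lfloor7\sqrt{(u(x)+1)n}\rfloor.$$

This lies between $\sqrt\ell$ and $\ell/10$. All applications succeed except with probability at most $2^Ne^{-\ell^2/10}\le e^{-N^2/100}$. The added margin $2^{d/2}$ exceeds the deficit in (4). Since $e^{12d^2/\ell}\le e^{588(u(x)+1)}\le\gamma^{u(x)+1}$, equation (3) bounds the number of added rules by

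$$\ell^82^\ell\cdot O(2^{N'}n^{-10})=O(2^N/N^2).$$

Their patterns are distinct from one another. They are also distinct from the earlier patterns, which have no $*$ in the reserve block. ∎

**Theorem 1** *There is an absolute constant $C$ such that:*

1. *Almost every table satisfies $2^m/m<L_\infty(f)\le L_1(f)\le C2^m/m$.*
2. *Every table satisfies $L_2(f)\le C2^m/m$, whereas parity has $L_1(f)=2^m$.*

Proof. Lemma 1 gives the lower bounds, and one rule per point gives $L_1\le2^m$. For the remaining bounds we may assume that $m$ is large.

Let $I=\lceil\frac14\log_2m\rceil$. Take disjoint groups of attributes of sizes $N_i=\lfloor m/2^i\rfloor$ for $1\le i\le I$. Each has $N_i\ge m^{3/4}/4$. Let $Y_i$ be the set given by Lemma 5 for group $i$.

At stage $i$, consider every setting of the attributes outside group $i$ in which each earlier group $i'$ lies outside $Y_{i'}$. For each such setting, apply Lemma 5 to group $i$ with $W=2^m$. All stages together use

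$$\sum_{i\le I}16^{1-i}\cdot O(2^m/N_i)=O(2^m/m)$$

rules. A point receives a correct vote at the first stage $i$ for which its $i$th group lies in $Y_i$, and receives zero at every other stage. At most $16^{-I}2^m\le2^m/m$ points have no such stage. Give each of them a single-point rule.

No pattern repeats, since a pattern containing a $*$ identifies its stage and setting, and no point receives two single-point rules. This proves the bound on $L_2$.

For a random table, use property 2 of Lemma 5 throughout, and give the final single-point rules strength 1. The probability that some application fails is at most $I2^me^{-\Omega(m^{3/2})}=o(1)$. This proves the bound on $L_1$. ∎

#### 3.2.3 Discussion of the Bounds

In circuit terms, part 1 says that almost every Boolean function is computed by a threshold gate with weights $\pm1$ over $O(2^m/m)$ distinct conjunctions. Unweighted voting thus improves on DNF by a factor of order $m/(\log m\log\log m)$, and weights improve on this by at most a constant.

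Part 2 applies to every consistent training set, since such a set extends to a table. The second strength is needed only for single-point rules, so the classifier is an unweighted vote together with a list of exceptions. The particular strengths 1 and 2 would not do. By Lemma 1, integer strengths must reach $\Omega(m)$ if parity is to have $O(2^m/m)$ rules.

The conclusion is unchanged if each rule is charged for the number of attributes it tests. The rule sets of Theorem 1 make $O(2^m)$ tests. Conversely, at most $2^{0.6m}$ patterns test fewer than $m/10$ attributes. By Lemma 1, almost every table therefore requires $\Omega(2^m)$ tests, whatever the strengths.

The two-strength bound also extends to any fixed number of classes, with a constant depending on that number, if rules for different classes may share a pattern. Encode the classes by $b$-bit words and split the attributes into $b$ nearly equal groups. For bit $i$, apply the construction along group $i$, for each setting of the other groups. Replace each rule containing a $*$ by one unit rule for every class with the indicated value of bit $i$. Replace the single-point rules at a point by one rule for its true class, using a common, sufficiently large strength. At every other point, the true class leads any rival by a sum of positive margins, one for each bit in which they differ.

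## 4 Conclusion

For almost every table, a minimum rule set with equal strengths has been shown to be within a constant factor of a minimum rule set with arbitrary strengths. In the worst case, passing from one strength to two saves a factor of order $m$, and all further strengths together save only a constant.

These results concern the existence of small rule sets, and the constant obtained is far too large for practical use. Attributes with more than two values have not been treated. The second strength used here is exponential in $m$, while the lower bound for integer strengths is only linear. We leave open whether polynomially bounded integer strengths give $O(2^m/m)$ rules for every table.
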